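# THE SYMMETRIC HIGHER-ORDER POWER METHOD WITHOUT CONVEXITY: EXPONENTIALLY LONG CHAOS FOR GAUSSIAN TENSORS OF ORDER FOUR AND HIGHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The symmetric higher-order power method converges when the tensor defines a convex form, and has long been regarded as unpredictable otherwise. We prove that it is so for Gaussian symmetric tensors of any fixed order $k\ge4$ and large dimension $p$. With exponentially high probability, the randomly initialized iteration is chaotic for $e^{cp}$ steps: consecutive iterates are nearly orthogonal, the objective stays near zero, and a perturbation grows by a factor close to $\sqrt{k-1}$ at every step. The result holds in exact arithmetic, uniformly over a ball of constant radius about the tensor, and for small shifts. It persists when a rank-one signal of any fixed strength is added, although a strong signal makes the global optimum an attracting fixed point. Earlier analyses of tensor power iteration on random inputs cover at most polynomially many steps.

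## 1. PROBLEM STRUCTURE

Let $\mathcal T$ be a real symmetric tensor of order $k$ on $\mathbb R^p$. We write $\mathcal T[x_1,\ldots,x_j]$ for its contraction with $j$ vectors, with an exponent marking a repeated vector. The spectral norm $\|\mathcal T\|$ is the maximum of $|\mathcal T[x_1,\ldots,x_k]|$ over unit vectors. By Banach's theorem [5] it equals the maximum on the unit sphere of $|f|$, where

$$f(u)=\mathcal T[u^k],$$

and a maximizer gives a best rank-one approximant. With $\nu(x)=x/\|x\|$, the symmetric power method with shift $\alpha$ is

$$u(n+1)=\nu\big(\mathcal T[u(n)^{k-1}]+\alpha\,u(n)\big).\tag{1}$$

De Lathauwer *et al.* [1] set aside the unshifted method because of its erratic behavior. Regalia and Kofidis [2], [3] showed it to be monotone when $f$ is convex or concave, and gave a small example in which it fails to converge. Kolda and Mayo [4] restored monotonicity for every tensor with a large shift. These results leave the following question open.

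**Problem 1** *For a typical tensor without convexity, is the erratic phase of (1) a short transient? Can a long run take the place of convexity, or of a good initialization?*

The usual model of a typical tensor is $\mathcal W=\sqrt{k/p}\;\mathrm{Sym}(\mathcal G)$, where $\mathcal G$ has independent standard normal entries and $\mathrm{Sym}$ averages over index permutations. Its norm is of order one. The model $\beta v^{\otimes k}+\mathcal W$ is that of tensor principal component analysis [6].

Power iteration in such models is analyzed in [6]–[8], for a wide range of signal strengths but for at most polynomially many steps. This limit is inherent in arguments that draw fresh randomness from the tensor at each step, since polynomially many generic contractions determine the tensor. The experiments of [9], on third-order tensors, suggest that long runs may do much better than short ones. Long-time lower bounds are known for Langevin dynamics [10], but they rely on a Gibbs measure, for which (1) has no counterpart. We answer Problem 1 as follows.

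**Theorem 1** *For each $k\ge4$ there are constants $\delta_0,\kappa>0$ with the following property. Let $p^{-1/7}\le\delta\le\delta_0$ and set*

$$N=\exp(\delta^5p).$$

*Let $\mathcal S$ be a fixed symmetric tensor with $\|\mathcal S\|\le\delta^{3-k}$, supported on a subspace $E_0$ of dimension at most $\delta^3p$. Let $P_0$ be the orthogonal projector onto $E_0$. With probability at least $1-1/N$ over $\mathcal W$, the following holds for every symmetric $\mathcal T$ and every $\alpha$ such that*

$$\|\mathcal T-\mathcal S-\mathcal W\|+|\alpha|\le\delta^{\kappa}.\tag{2}$$

*We have $\|\mathcal T\|\ge1-2\delta$. Yet for all unit vectors $u(0)$ outside a set of normalized measure at most $1/N$, the iteration (1) is defined and satisfies*

$$|\langle u(n+1),u(n)\rangle|\le\delta,\qquad|f(u(n))|\le2\delta,\qquad\|P_0u(n)\|\le\delta$$

*for all $0\le n\le N$. Moreover, some infinitesimal perturbation of $u(0)$ is stretched at each of these steps by a factor between $(1-\delta)\sqrt{k-1}$ and $(1+\delta)\sqrt{k-1}$.*

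For fixed $\delta$, the horizon $N$ is exponential in $p$ and the radius in (2) does not depend on $p$. The perturbation in (2) may be chosen with full knowledge of $\mathcal W$.

**Example 1.** Let $\xi_1,\ldots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^p$. The unbiased estimate of their fourth-order cumulant form is

$$f(w)=\frac1m\sum_i\big(\langle w,\xi_i\rangle^4-6\|w\|^2\langle w,\xi_i\rangle^2+3\|w\|^4\big).$$

Its covariance is $24\langle w,w'\rangle^4/m$, so its tensor, scaled by $\sqrt{m/6p}$, tends in law to $\mathcal W$ as $m\to\infty$. Since (2) allows an open neighborhood, the conclusions of Theorem 1 hold for the scaled tensor with probability at least $1-2/N$ once $m$ is large. The estimation error of the kurtosis contrast thus produces chaos by itself. ◇

**Remark:** We make no claim for $k=3$ or for $n>N$, and the exponents of $\delta$ are not optimized. Transients whose length grows rapidly with the size of the system are familiar from simulations of other dynamical systems [13].

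The proof takes its randomness from the initial vector. We write the law of $u(n)$ as a mixture of small, nearly flat patches, in the manner of Dolgopyat's standard pairs [12]. Gaussian conditioning, as used by Bolthausen [11] and for power iteration in [8], is applied only to short orbits. The main step is to show that *every* patch, even one adapted to $\mathcal W$, keeps behaving typically on nearly all the points that have done so for $O(\log(1/\delta))$ steps. This property of $\mathcal W$ can then be reused exponentially often.

## 2. REGULAR ORBITS AND PATCHES

Constants $c$, $C$ and those in $O(\cdot)$ depend only on $k$. The symbol $o(\cdot)$ refers to $\delta\to0$, uniformly in $p\ge\delta^{-7}$. We use Gaussian and spherical concentration, and the fact that a ball of radius $R$ in an $m$-dimensional normed space has an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^m$ [14], [15]. These give $\|\mathcal W\|\le C_0$ with probability at least $1-e^{-p}$. All deterministic statements below assume this bound.

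Put $\mu=\sqrt{k-1}$ and $\Lambda=\mu^{5/4}$. Fix an integer $b=b(k)$ such that

$$\mu^{3b/4}\ge64,\qquad\big(4\mu^{-b/8}\big)^{(\log\mu)/8k}\le\frac1{5e},\tag{3}$$

and set

$$g=b\lceil C_*\log(1/\delta)\rceil,\quad r=\mu^{-3g/4},\quad\eta=\delta/g,\quad d=\lceil\delta^{9/2}p\rceil,\quad\ell=\lceil\delta^{9/4}p\rceil.$$

The large constant $C_*$ is fixed in Section 4, and the implied constants in the orbit estimates do not depend on it. We take it large enough that $r^{1/3}\le\delta^2$, and then choose $\kappa$ so that $\delta^\kappa\le r^2$. These choices give

$$g\delta=o(1),\quad gd=o(\eta^2\ell),\quad g\ell+\delta^3p=o(\eta^2p),\quad g\ell=o(d^2).\tag{4}$$

We first cut off the signal. Let $\chi$ be a fixed smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, and put

$$\Theta(x)=\chi(\|P_0x\|/\delta)\,\mathcal S[x^{k-1}]\in E_0.$$

Since $\|\mathcal S\|\le\delta^{3-k}$, we have $\Theta(x)=O(\|P_0x\|^2)$, $D\Theta(x)=O(\|P_0x\|)$ and $D^2\Theta=O(1)$. Define

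$$Y_0(x)=\mathcal W[x^{k-1}]+\Theta(x),\qquad Y(x)=Y_0(x)+(\mathcal T-\mathcal S-\mathcal W)[x^{k-1}]+\alpha x,$$

and let $F_0=\nu\circ Y_0\circ\nu$ and $F=\nu\circ Y\circ\nu$. On the sphere, $F$ agrees with (1) wherever $\|P_0x\|<2\delta$.

There is a constant $L\ge2$ with the following property. If $\|x\|=1$ and $\|Y_0(x)\|\ge1/2$, then $F$ and $F_0$ are defined on the ball of radius $1/L$ about $x$. On this ball their first two derivatives are bounded by $L$, and $F-F_0$ and $DF-DF_0$ are $O(r^2)$.

An *orbit* of $F$ (or likewise of $F_0$) starts from an orthonormal pair $(x_0,w_0)$ and continues by

$$x_{s+1}=F(x_s),\qquad J_s=DF(x_s),\qquad w_{s+1}=\nu(J_sw_s).$$

Each pair $(x_s,w_s)$ is orthonormal. *Block $j$* consists of the steps $jb,\ldots,jb+b-1$. It is *regular* if the orbit is defined there and:

- **(R1)** At each of its steps, $\|Y_0(x_s)\|$ and $\|J_sw_s\|/\mu$ lie within $\delta$ of $1$.
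- **(R2)** At each of its steps, $\|P_0x_{s+1}\|\le\delta$, and the inner products of $x_{s+1},w_{s+1}$ with $x_t,w_t$ have modulus at most $\delta$ for $\max(0,s-g)\le t\le s$.
- **(R3)** $\|J_{jb+b-1}\cdots J_{jb}\|\le\Lambda^b$.

The block is *strongly regular* if this holds with $\delta/2$ and $\frac34\Lambda^b$ in place of $\delta$ and $\Lambda^b$. Since $b$ is constant and $r^{1/3}=o(\delta)$, the derivative bounds give:

**Property 1** *Let two orbits, each of $F$ or $F_0$, agree to within $O(r^{1/3})$ up to the start of a block. If the block is strongly regular for one, it is regular for the other.*

An orbit is *initially regular* if its first $g/b$ blocks are regular. In that case

$$\|J_{t-1}\cdots J_s\|\le L^{2b}\Lambda^{t-s},\qquad0\le s\le t\le g.\tag{5}$$

**Lemma 1** *Consider two orbits, each of $F$ or $F_0$, of which the first is initially regular. If $\tilde x_0-x_0=O(r^2)$ and $\tilde w_0-w_0=O(r)$, then $\tilde x_s-x_s$ and $\tilde w_s-w_s$ are $O(r^{1/3})$ for all $s\le g$.*

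For the proof, put $e_s=\tilde x_s-x_s$. Then $e_{s+1}=J_se_s+O(\|e_s\|^2+r^2)$, so (5) gives

$$\|e_t\|\le C\Lambda^t\Big(r^2+\sum_{s<t}\Lambda^{-s}\|e_s\|^2\Big).$$

As $r^2\Lambda^g=r^{1/3}$, induction yields $\|e_t\|\le2Cr^2\Lambda^t$. Hence also $\tilde J_t-J_t=O(r^2\Lambda^t)$ for $t<g$.

Let $v_t=J_{t-1}\cdots J_0w_0$, and define $\tilde v_t$ likewise. By (R1) and (4), $\|v_t\|=(1+o(1))\mu^t$. If $\|\tilde v_s\|\le2\mu^s$ for all $s<t$, then (5) gives

$$\|\tilde v_t-v_t\|=O\big(\Lambda^t(r+r^2\mu^t)\big)=\mu^t\,O\big(r\mu^{g/4}+r^2\Lambda^g\big)=\mu^t\,O(r^{1/3}).$$

This continues the induction and bounds $\tilde w_t-w_t$. ◇

A *patch* is a $C^2$ map $\gamma$ from $\{z\in\mathbb R^d:\|z\|\le4\}$ to the unit sphere such that the singular values of $D\gamma(0)$ lie in $[r/2,2r]$ and

$$\|D^2\gamma\|\le Kr^2,\qquad K=L^{3b}.$$

A block is *regular at $z$* if it is regular for every orbit of $F$ with $x_0=\gamma(z)$ and $w_0$ in the range of $D\gamma(z)$. The parameter $z$ will have the law $\mathcal N(0,I/d)$, for which $\Pr(\|z\|>2)\le e^{-d/2}$.

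The next lemma says that a regular block turns a patch into a mixture of patches.

**Lemma 2** *Suppose block $0$ is regular at some point $z_*$ of a patch $\gamma$. Then there is a symmetric matrix $A$, with $0\prec A\preceq I/2$, such that*

$$\gamma'(z')=F^b\big(\gamma(z_0+Az')\big)$$

*is a patch whenever $\|z_0\|\le2$.*

The proof uses the fact that stretching outpaces bending. The patch has diameter $O(r)$, so on it $\|DF^b\|\le2\Lambda^b$ and $\|D^2F^b\|\le L^{3b}$. Put $G=F^b\circ\gamma$. Then

$$\|D^2G\|\le(2\Lambda^b+9)Kr^2.$$

By (R1) at $z_*$, the least singular value of $DG(0)=DG(z_*)+O(r^2)$ is at least $\mu^br/4$. Take

$$A=r\big(DG(0)^tDG(0)\big)^{-1/2},$$

so that $\|A\|\le4\mu^{-b}\le1/2$. Then $z_0+Az'$ stays in the domain of $\gamma$, and $D\gamma'(0)$ is $r$ times an isometry, up to $O(r^2)$. Finally, (3) gives

$$\|D^2\gamma'\|\le16\mu^{-2b}(2\Lambda^b+9)Kr^2\le Kr^2.\qquad\diamond$$

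Let $h$ be the largest integer with $r\mu^h\le1/g$, so that $h\le3g/4$. At time $h$, the parameter of a patch can still be read off linearly.

**Lemma 3** *Suppose the first $g/b$ blocks are regular at some point $z_*$ of a patch $\gamma$. Then there is a linear map $\Pi:\mathbb R^p\to\mathbb R^d$ with $\|\Pi\|=O(g)$ such that*

$$\Pi F^h(\gamma(z))=z+O(1/g)\qquad\text{for all }\|z\|\le4.$$

For the proof, let $x_s$ and $J_s$ refer to the orbit of $\gamma(z_*)$. By (R1), the matrix $\Gamma_s=J_{s-1}\cdots J_0D\gamma(z_*)$ has its singular values in $[r\mu^s/4,4r\mu^s]$. Put

$$e_s=F^s(\gamma(z))-x_s-\Gamma_s(z-z_*).$$

Then $e_0=O(r^2)$, and $e_{s+1}=J_se_s+O(r^2\mu^{2s})$ as long as $\|e_s\|\le r\mu^s$. Since $\Lambda<\mu^2$, induction using (5) gives $e_s=O(r^2\mu^{2s})$ for all $s\le h$. The range of $\Gamma_h$ is orthogonal to $x_h$. We may therefore take $\Pi x=\Gamma_h^\dagger x+\langle x_h,x\rangle z_*$, where $\dagger$ denotes the pseudoinverse. ◇

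## 3. GAUSSIAN CONDITIONING

Fix a list of at most $\ell$ orthonormal pairs, independently of $\mathcal W$. From each pair in turn, run an orbit of $F_0$ for a prescribed number of steps, at most $2g$. We call each such orbit a *trial*. If an update is undefined, the current pair is repeated. Certain blocks are declared in advance to be *monitored*.

Consider a step with current pair $(x,w)$. Let $E$ be the span of $E_0$ and of all pairs used at earlier steps, in this or earlier trials, and put

$$E^+=E+\mathrm{span}(x,w),\qquad m=\|P_Ex\|.$$

By (4), $\dim E^+=o(\eta^2p)$. If $m<1$, define also

$$\bar x=\nu(x-P_Ex),\qquad\bar w=\nu(w-\langle w,\bar x\rangle\bar x),$$

$$H=\mathcal W[\bar x^{k-2}],\qquad M=\mu\,(H-P_EHP_E)(I-\bar x\bar x^t).$$

If $m=1$, set $M=0$ and omit everything below that involves $\bar x$.

The *query* $(y,y')$ is the tensor $\mathrm{Sym}(y^{\otimes(k-2)}\otimes y')$, and its *answer* is the vector $\mathcal W[y^{k-2},y']$. Each step makes the queries $(x,x)$ and $(x,w)$, whose answers determine the next pair. A step in a monitored block also makes the queries $(\bar x,\bar x)$ and $(\bar x,\bar w)$.

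Let $\sigma$ be the Frobenius distance from $x^{\otimes(k-1)}$ to the span of the queries made at earlier steps. Those queries are supported on $E$, so

$$\sigma^2\ge1-m^{2(k-1)}\ge1-m^4.\tag{6}$$

A trial *fails* if one of the following occurs during it:

- **(F1)** At some step, $\|(I-P_{E^+})Y_0(x)\|<(1-\eta)\sigma$.
- **(F2)** At some step, $|\mathcal W[\bar x^2,y_3,\ldots,y_k]|>\eta$ for some unit vectors $y_i\in E^+$.
- **(F3)** At some monitored step, the Gram matrix of $H\bar x$ and $\mu H\bar w$ differs from the identity by more than $\eta$.
- **(F4)** In some monitored block $j$, $\|M_{jb+b-1}\cdots M_{jb}\|>\mu^{b/4}/2$.

**Lemma 4** *For a fixed list of $\ell'\le\ell$ pairs, the probability that all the trials fail is at most $\exp(-c\eta^2p\ell')$.*

The proof uses the following standard fact [11]. If linear functionals of an isotropic Gaussian vector are revealed adaptively, then, given what has been revealed, its component orthogonal to those functionals is still centered isotropic Gaussian with the same variance. We apply this to two filtrations.

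*First filtration.* Before each step, reveal the earlier answers and the restriction of $\mathcal W$ to $E$. Every revealed functional has at least $k-1$ factors in $E$. Each of (F1)–(F3) is decided by the end of its step.

For (F1), write $x^{\otimes(k-1)}=q'+q$, with $q'$ in the span of the earlier queries and $q$ orthogonal to it. The answer to $q'$ is known. For $y\perp E^+$, the tensor $\mathrm{Sym}(q\otimes y)$ is orthogonal to all revealed functionals and has squared norm $\sigma^2\|y\|^2/k$. Hence $(I-P_{E^+})Y_0(x)$ is a known vector plus a centered Gaussian vector with covariance $\sigma^2(I-P_{E^+})/p$. Projecting out the known vector, we see that (F1) has conditional probability at most $e^{-c\eta^2p}$.

For (F2), note that a functional with two factors $\bar x\perp E$ is orthogonal to all revealed ones. Each variable in (F2) is thus centered Gaussian with variance at most $k/p$. A union bound over $(1/2k)$-nets of the unit sphere of $E^+$ costs a factor $e^{o(\eta^2p)}$, and gives the same estimate.

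For the same reason, $H$ has the law it would have for a fixed $\bar x$. For a unit vector $y\perp\bar x$, take an orthonormal basis beginning with $\bar x,y$. The coordinates of $H\bar x$ and of $\mu Hy$ then have variances

$$\tfrac1p(k,1,1,\ldots,1)\qquad\text{and}\qquad\tfrac1p(k-1,2,1,\ldots,1).\tag{7}$$

The coordinates of each vector are independent, and the last $p-2$ coordinates of one are independent of those of the other. This gives the same estimate for (F3).

Summing over the steps, a trial fails through (F1)–(F3) with probability at most $e^{-c\eta^2p}$, conditionally on the earlier trials.

*Second filtration.* Before each step, reveal instead all matrices $\mathcal W[y_1,\ldots,y_{k-2}]$ with $y_i\in E$. These determine the current pair, and $M$ is known by the end of the step. The entries of $H-P_EHP_E$ involve at least $k-1\ge3$ factors orthogonal to $E$, so they are orthogonal to all revealed functionals.

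Thus, for a known unit vector $y$, the vector $My$ is conditionally centered Gaussian. Removing the independent block $P_EHP_E$ can only decrease its covariance. By (7), this covariance has trace at most $1+k/p$ and norm at most $k/p$. Gaussian concentration gives, for $t\ge1$,

$$\mathbb E\|My\|^t\le\mathbb E\,e^{t(\|My\|-1)}\le e^{kt^2/p}.$$

Apply this $b$ times with $t=p(\log\mu)/8k$. By Markov's inequality, the product in (F4) maps a fixed unit vector to one of norm greater than $\mu^{b/4}/4$ with probability at most $(4\mu^{-b/8})^t$. A $\frac12$-net of size $5^p$ and (3) then bound the conditional probability of (F4) by $e^{-p}$ per block.

If all trials fail, then at least half fail through (F1)–(F3), or at least half fail through (F4). In each case we multiply conditional probabilities in the corresponding filtration and sum over at most $2^{\ell'}$ subsets of the trials. ◇

**Lemma 5** *There is a constant $C_1\ge1$ such that, in a trial that does not fail:*

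*(a) if $\|Y_0(x_s)\|\ge1/2$, then*

$$1-m_{s+1}^2\ge\frac{(1-\eta)^2\sigma_s^2}{\|Y_0(x_s)\|^2},\qquad m_{s+1}\le C_1(m_s^2+\eta);$$

*(b) a monitored block that begins with $m\le4C_1\eta$ is strongly regular and ends with $m\le4C_1\eta$.*

The first inequality in (a) is the negation of (F1). For the second, substitute $x=P_Ex+\sqrt{1-m^2}\,\bar x$ into $P_{E^+}Y_0(x)$. The terms with at most one factor $\bar x$ are $O(m^{k-2})=O(m^2)$, as is $\Theta(x)$. The remaining terms are $O(\eta)$ because (F2) does not occur.

For (b), suppose $m_s\le4C_1\eta$. Then $x_s-\bar x$ and $w_s-\bar w$ are $O(\eta)$, so

$$Y_0(x_s)=H\bar x+O(\eta),\qquad DY_0(x_s)=\mu^2H+O(\eta).$$

Since (F3) does not occur, $\|Y_0(x_s)\|$ and $\|J_sw_s\|/\mu$ equal $1+O(\eta)$, and

$$x_{s+1}=H\bar x+O(\eta),\qquad w_{s+1}=\mu H\bar w+O(\eta).$$

Since (F2) does not occur, both vectors have projection $O(\eta)$ on $E^+$, which contains $E_0$ and all earlier pairs. As $\eta=o(\delta)$, this proves the strong forms of (R1) and (R2). Part (a) gives $m_{s+1}\le4C_1\eta$, so the argument repeats through the block.

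Finally,

$$J_s=\mu(I-x_{s+1}x_{s+1}^t)M_s+O(\eta),\qquad M_s(I-x_sx_s^t)=M_s+O(\eta).$$

Since (F4) does not occur, the product in (R3) has norm at most $\Lambda^b/2+O(\eta)$. ◇

## 4. PROPAGATION OF REGULARITY

**Theorem 2** *In the setting of Theorem 1, there is a constant $c_0>0$ such that the following holds with probability at least $1-2e^{-p}$ over $\mathcal W$. For every $(\mathcal T,\alpha)$ satisfying (2), every patch and every $j\ge g/b$,*

$$\Pr_z\big(\|z\|\le4\text{ and the first irregular block at }z\text{ is block }j\big)\le3j\,e^{-c_0d}.$$

The proof first treats $j=g/b$. We show that a patch with too many bad points would supply $\ell$ failing trials, while a patch has too few degrees of freedom to do so.

*Step 1: a finite family of lists.* Take $r^2$-nets of the balls of radius $3$ in $\mathbb R^{p\times(d+1)}$, with the operator norm, and in $\mathbb R^{d+1}$. One matrix $\tilde U$ and $2\ell$ vectors $\tilde\xi_i,\tilde\zeta_i$ from these nets define a list, by Gram–Schmidt orthonormalization of each pair $(\tilde U\tilde\xi_i,\tilde U\tilde\zeta_i)$. Degenerate choices are discarded. Each trial runs for $g+b$ steps, and only its last block is monitored.

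There are $\exp(O(gdp))$ such lists. By Lemma 4 and (4), with probability at least $1-e^{-p}$ every one of them contains a trial that does not fail. Fix a tensor $\mathcal W$ with this property and with $\|\mathcal W\|\le C_0$.

Given a patch $\gamma$, choose $\tilde U$ within $r^2$ of $U=[\gamma(0),\,D\gamma(0)/r]$. We have $\gamma(z)=U(1,rz)+O(r^2)$, and every unit tangent vector at $z$ has the form $U(0,a)+O(r)$ with $\|a\|\le3$. Thus every starting pair on the patch has a *net approximation*, built from this one matrix $\tilde U$, with the accuracy required in Lemma 1.

*Step 2: squares avoid small subspaces.* Let $\mathcal V$ be a space of symmetric $d\times d$ matrices of dimension at most $8g\ell$. If $\theta$ is uniform on the unit sphere of $\mathbb R^d$ and $Z$ is symmetric, then

$$\mathbb E(\theta^tZ\theta)^2=\frac{2\|Z\|_F^2+(\mathrm{tr}\,Z)^2}{d(d+2)}.$$

Summing over an orthonormal basis of $\mathcal V$ and using (4) gives

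$$\mathbb E\|P_{\mathcal V}(\theta\theta^t)\|_F^2\le(16g\ell+d)/d^2=o(1).$$

The norm on the left is a $2$-Lipschitz function of $\theta$. Concentration of this function and of $\|z\|$ gives an absolute constant $0<c_0\le1/2$ such that

$$\Pr_z\big(\mathrm{dist}(zz^t,\mathcal V)<1/2\big)\le e^{-c_0d}.\tag{8}$$

*Step 3: choice of the trials.* Let $\Omega$ be the set of $z$ in the domain of $\gamma$ whose first irregular block is block $g/b$. Suppose that $\Pr(\Omega)>e^{-c_0d}$, and take $\Pi$ from Lemma 3.

We build a list one pair at a time. Let $\mathcal V$ be spanned by the symmetric parts of $(\Pi y)(\Pi y')^t$, over all queries $(y,y')$ of the trials already chosen. By (8), some $z\in\Omega$ satisfies $\mathrm{dist}(zz^t,\mathcal V)\ge1/2$. Choose a unit tangent vector at $z$ for which block $g/b$ is irregular, and append the net approximation of this starting pair to the list.

Let $(\tilde x_s,\tilde w_s)$ be the new trial. By Lemma 1 it stays within $O(r^{1/3})$ of the chosen orbit of $F$ for $s\le g$. We claim that the new trial fails.

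*Step 4: the query at time $h$ has a new component.* By the choice of $z$, there is a symmetric $Z\perp\mathcal V$ with $\|Z\|_F=1$ and $z^tZz\ge1/2$. Put $Z'=\Pi^tZ\Pi$. Since $\Pi\tilde x_h=z+o(1)$,

$$\|Z'\|_F=O(g^2),\qquad\tilde x_h^tZ'\tilde x_h\ge1/4.$$

By (R2) and $g\delta=o(1)$, the Gram matrix of the vectors $\tilde x_s,\tilde w_s$, $s\le h$, is $I+o(1)$. There is therefore a unit vector $a$, orthogonal to $\tilde x_s$ and $\tilde w_s$ for all $s<h$, with $\langle a,\tilde x_h\rangle\ge1/2$. Consider the tensor

$$\Psi=\mathrm{Sym}\big(a^{\otimes(k-3)}\otimes Z'\big).$$

Its inner product with a query $(y,y')$ is a linear combination of

$$\langle a,y\rangle^{k-3}\,y^tZ'y'\qquad\text{and}\qquad\langle a,y\rangle^{k-4}\langle a,y'\rangle\,y^tZ'y.$$

For a query of an earlier trial, both terms vanish because $Z\perp\mathcal V$ and $(y,y)$ was also a query. For a query of the new trial before time $h$, both vanish by the choice of $a$, since $k\ge4$. Consequently

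$$\sigma_h\ge\frac{\langle\Psi,\tilde x_h^{\otimes(k-1)}\rangle}{\|\Psi\|_F}\ge c\,g^{-2}.$$

*Step 5: the new component takes over.* Suppose that the new trial does not fail. For $s<g$, the norm $\|Y_0(\tilde x_s)\|$ is within $2\delta$ of $1$. Lemma 5(a) and (6) give $1-m_{h+1}^2\ge cg^{-4}$ and

$$1-m_{s+1}^2\ge(1-6\delta)(1+m_s^2)(1-m_s^2),\qquad h<s<g.$$

So $1-m_s^2$ grows geometrically while $m_s>1/(2C_1)$, and this phase lasts $O(\log g)$ steps. From then on $m_{s+1}\le m_s/2+C_1\eta$. After $O(\log(1/\eta))$ further steps we reach $m_s\le4C_1\eta$, and this bound persists.

For small $\delta$, the two phases take at most $C\log(1/\delta)$ steps, with $C$ independent of $C_*$. Since $g-h\ge g/4$, we may fix $C_*$ so large that $m_g\le4C_1\eta$.

By Lemma 5(b), the last block of the trial is strongly regular. By Property 1, that block is regular for the chosen orbit of $F$, contrary to its choice. This proves the claim of Step 3.

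Repeating the construction gives a list from Step 1 in which all $\ell$ trials fail, which is impossible. Hence $\Pr(\Omega)\le e^{-c_0d}$.

*Step 6: later blocks.* Let $\pi_j$ be the supremum, over all patches, of the probability in the theorem, and let $j>g/b$. If the event is nonempty for a patch $\gamma$, then Lemma 2 applies. Write

$$z=z_0+Az',\qquad z_0\sim\mathcal N\big(0,(I-A^2)/d\big),\quad z'\sim\mathcal N(0,I/d),$$

with $z_0$ and $z'$ independent. Except with probability $2e^{-d/2}$, we have $\|z_0\|\le2$ and $\|z'\|\le4$. The orbits starting at $z'$ on the patch $\gamma'$ are then the orbits starting at $z$ on $\gamma$, with their first block removed.

Condition (R2) looks back only $g$ steps, and $j-1\ge g/b$. So if the first irregular block at $z$ is block $j$, the first irregular block at $z'$ is block $j-1$. Conditioning on $z_0$ gives $\pi_j\le\pi_{j-1}+2e^{-d/2}$, and the theorem follows. ◇

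**Remark:** The patch in Theorem 2 may be designed with full knowledge of $\mathcal T$. Outside an exceptional set of measure at most $1/N$, a point of it either becomes irregular within the first $O(\log(1/\delta))$ steps or stays regular for $N$ steps.

## 5. INITIALIZATION

We can now prove Theorem 1. Let $[x,V]$ be a uniformly distributed $p\times(d+1)$ matrix with orthonormal columns, and let $z\sim\mathcal N(0,I/d)$, with these two and $\mathcal W$ independent. Then

$$\gamma(z)=\nu(x+rVz)$$

defines a patch, and $u(0)=\gamma(z)$ is uniform on the sphere.

Take an $r$-net, of size at most $(3/r)^d$, of the unit tangent vectors of the patch at $z$. For each $w$ in this net, consider a single trial of $g$ steps from $(u(0),w)$, with every block monitored. Let $\mathcal B$ be the event that $\|z\|>4$, or $\|P_0u(0)\|>\eta$, or one of these trials fails. By spherical concentration, Lemma 4 with $\ell'=1$, and (4),

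$$\Pr(\mathcal B)\le e^{-d/2}+\big(1+(3/r)^d\big)e^{-c\eta^2p}\le e^{-d/3}.$$

By Markov's inequality, $\Pr(\mathcal B\mid\mathcal W)\le e^{-d/6}$ outside an event of probability $e^{-d/6}$. Fix a tensor $\mathcal W$ satisfying this bound and the conditions of Step 1 above. Since $\log N=o(d)$, these hold together with probability at least $1-1/N$.

Outside $\mathcal B$, Lemma 5(b) shows that every block of each of these trials is strongly regular. Lemma 1 and Property 1 then show that the first $g/b$ blocks are regular at $z$, for every $(\mathcal T,\alpha)$ satisfying (2). By Theorem 2, all blocks $j\le N$ are regular at $z$, except with probability at most

$$e^{-d/6}+3N^2e^{-c_0d}\le1/N.$$

Along such an orbit $\|P_0x_n\|\le\delta$, so the cutoff is inactive and $x_n=u(n)$. Condition (R2) gives the near-orthogonality of consecutive iterates. Condition (R1) gives the stretching factor, as well as $\|\mathcal T\|\ge\|\mathcal T[u(0)^{k-1}]\|\ge1-2\delta$. Finally,

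$$f(u(n))=\|Y(u(n))\|\,\langle u(n+1),u(n)\rangle-\alpha,$$

which has modulus at most $2\delta$. ◇

When a signal is present, the iteration has the desired attractor, and the difficulty lies entirely in reaching it.

**Theorem 3** *For each $k\ge4$ there is a constant $\beta_0$ with the following property. Let $\mathcal T=\beta v^{\otimes k}+\mathcal W$ and $\alpha=0$, where $v$ is a fixed unit vector and $\beta_0\le\beta\le p^{(k-3)/7}$. Put $N=\exp(p\,\beta^{-5/(k-3)})$. With probability at least $1-2/N$ over $\mathcal W$:*

*(a) from every $u(0)$ with $\langle u(0),v\rangle\ge1/2$, the iteration converges linearly to a global maximizer of $|f|$, which lies within $O(1/\beta)$ of $v$;*

*(b) if $R$ uniformly random starts are each run for $N$ steps, the probability that any iterate satisfies $|\langle u(n),v\rangle|>\beta^{-1/(k-3)}$ is at most $R/N$.*

Part (b) is Theorem 1 with $\delta=\beta^{-1/(k-3)}$, followed by a union bound. For (a), assume $\|\mathcal W\|\le C_0$ and let $\Phi$ denote the map (1). On the cap $\langle u,v\rangle\ge1/2$,

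$$\mathcal T[u^{k-1}]=\beta\langle u,v\rangle^{k-1}v+O(1),$$

so $\Phi(u)=v+O(1/\beta)$. On tangent vectors, the derivative of $\Phi$ is

$$(k-1)\,\frac{(I-\Phi\Phi^t)\big(\beta\langle u,v\rangle^{k-2}vv^t+\mathcal W[u^{k-2}]\big)}{\|\mathcal T[u^{k-1}]\|}=O(1/\beta).$$

The cap is geodesically convex, so for large $\beta$ the map $\Phi$ is a contraction of the cap into itself.

A global maximizer $u_*$ of $|f|$ satisfies $\beta|\langle u_*,v\rangle|^k\ge\beta-2C_0$. After a change of sign it lies in the cap and has $f(u_*)>0$. Stationarity gives $\mathcal T[u_*^{k-1}]=f(u_*)u_*$, so $u_*$ is the fixed point of the contraction. ◇

The cap in (a) has measure at least $3^{-p}$. For fixed $\beta\ge\beta_0$, the number of iterations needed to reach the optimum with constant probability from random starts is therefore $e^{\Theta(p)}$, under the best division of the effort between long runs and restarts.

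## 6. REFERENCES

[1] L. De Lathauwer, P. Comon, B. De Moor, and J. Vandewalle, "Higher-order power method," *Proc. NOLTA-95*, Las Vegas, NV, 1995.

[2] P. A. Regalia and E. Kofidis, "The higher-order power method revisited: Convergence proofs and effective initialization," *Proc. IEEE ICASSP*, 2000.

[3] E. Kofidis and P. A. Regalia, "On the best rank-1 approximation of higher-order supersymmetric tensors," *SIAM J. Matrix Anal. Appl.*, vol. 23, pp. 863–884, 2002.

[4] T. G. Kolda and J. R. Mayo, "Shifted power method for computing tensor eigenpairs," *SIAM J. Matrix Anal. Appl.*, vol. 32, pp. 1095–1124, 2011.

[5] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, pp. 36–44, 1938.

[6] A. Montanari and E. Richard, "A statistical model for tensor PCA," arXiv:1411.1076, 2014.

[7] J. Huang, D. Z. Huang, Q. Yang, and G. Cheng, "Power iteration for tensor PCA," *J. Mach. Learn. Res.*, vol. 23, 2022.

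[8] Y. Wu and K. Zhou, "Sharp analysis of power iteration for tensor PCA," *J. Mach. Learn. Res.*, vol. 25, 2024.

[9] M. Ouerfelli, M. Tamaazousti, and V. Rivasseau, "Selective multiple power iteration: From tensor PCA to gradient-based exploration of landscapes," arXiv:2112.12306, 2021.

[10] G. Ben Arous, R. Gheissari, and A. Jagannath, "Algorithmic thresholds for tensor PCA," *Ann. Probab.*, vol. 48, pp. 2052–2087, 2020.

[11] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, pp. 333–366, 2014.

[12] D. Dolgopyat, "Limit theorems for partially hyperbolic systems," *Trans. Amer. Math. Soc.*, vol. 356, pp. 1637–1689, 2004.

[13] J. P. Crutchfield and K. Kaneko, "Are attractors relevant to turbulence?" *Phys. Rev. Lett.*, vol. 60, pp. 2715–2718, 1988.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

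[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.
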